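# A Short Analysis of the 25/17-Approximation Algorithm for the Stable Marriage Problem with One-Sided Ties

Claude

*Autonomous unpublished manuscript*

**Abstract** Finding a largest weakly stable matching under incomplete preference lists with ties (MAX SMTI) is NP-hard, even if only one side has ties. For this one-sided case, Iwama, Miyazaki, and Yanagisawa gave the algorithm GSA-LP and proved that its approximation ratio is at most 25/17. We give a short, self-contained proof of their theorem, for the same algorithm and with the better bound 29/20. Following a charging approach of Lam and Plaxton, we divide each variable of a linear program between its man and its woman. A piecewise linear rule for this division reduces the analysis to three quadratic inequalities.

**Keywords** stable marriage · one-sided ties · incomplete lists · approximation algorithm · linear program relaxation · charging argument

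## 1 Introduction

In the *stable marriage problem* of Gale and Shapley [3], men and women rank each other, and we seek a matching in which no man and woman would both gain by pairing up. If the lists may be incomplete and may contain ties, a stable matching still exists, but stable matchings can differ in size. Finding a largest one, the problem *MAX SMTI*, is NP-hard even when only the women's lists have ties [10]. This case of *one-sided ties* is our subject.

Király [7] obtained the ratio 3/2 for this case by letting rejected men propose again with a higher priority, which the women use to break ties. Iwama, Miyazaki, and Yanagisawa [6] went below 3/2 by taking the priorities from a linear program (LP). Their main theorem states that the resulting algorithm, GSA-LP, has ratio at most 25/17. Its proof, in ten lemmas, compares the output with an optimal matching. It excludes augmenting paths of length three, determines the structure of those of length five, and combines several bounds on three classes of matched pairs. Dean and Jalasutram [2] sharpened the bound to 19/13 using a factor-revealing LP.

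Lam and Plaxton [8] reached the ratio $1+1/e$ with a different algorithm, in which priorities rise in infinitesimal steps. Their analysis solves an infinite-dimensional factor-revealing LP. Their later paper [9], which obtains $1+(1-1/L)^L$ for ties of length at most $L$, is the closest to ours. It divides each LP variable into a charge to the man and a charge to the woman, and bounds the total charge of a matched couple. That analysis also relies on small steps, so it does not cover GSA-LP, where a priority can jump from 0 to 1 at once.

**Our Contributions.** We prove that, for one-sided ties, the ratio of GSA-LP is at most $29/20=1.45<25/17$. The algorithm and the LP are those of [6], and the plan of charging couples is that of [9]. What is new is the rule for dividing a variable, Equation (5) below. It uses the highest priority that the man actually offered to the woman, and apart from a truncation at zero it is linear.

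Because the rule uses actual offers, it tolerates large jumps, so there is no step size to choose and no discretization error to remove. Because it is linear, a man's charge is bounded by a telescoping sum and a woman's by a product of two linear factors. The proof needs no augmenting paths, integrals, or auxiliary optimization problem. We do not improve on the ratio $1+1/e$ known for the problem itself.

**Related Results.** For one-sided ties, Huang and Kavitha [5] gave a 22/15-approximation algorithm that solves no LP. Bauckholt, Pashkovich, and Sanità [1] showed, through a detailed study of augmenting paths, that its exact ratio is 13/9. No ratio below 21/19 is possible unless P = NP [4]. With ties on both sides, McDermid [11] achieved the ratio 3/2.

## 2 Preliminaries

An instance $I$ has $n$ men, $n$ women, and a set $A$ of mutually acceptable (man, woman) pairs. Each person $p$ ranks his or her acceptable partners. We write $\succ_p$ for strict preference, $=_p$ for a tie or equality, and $\succeq_p$ for either. Throughout the paper, the men's lists have no ties.

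A *matching* is a set $M\subseteq A$ of disjoint pairs. The partner of $p$ is denoted by $M(p)$, and a person without a partner is *single*. A pair $(m,w)\in A\setminus M$ *blocks* $M$ if each of $m$ and $w$ is single or strictly prefers the other to his or her partner. A matching that no pair blocks is (weakly) *stable*. Let $M_{opt}$ be a largest stable matching. An algorithm has *approximation ratio* at most $\rho$ if it always returns a stable matching $M$ with $|M_{opt}|\le\rho|M|$.

The relaxation $LP(I)$ of [6] has a variable $x_{m,w}\ge 0$ for each $(m,w)\in A$. All sums below range over acceptable pairs only. With the abbreviation
$$y_{m,w}=\sum_{j\succ_m w}x_{m,j},$$
the program maximizes $\sum_{(m,w)\in A}x_{m,w}$ subject to

$$\sum_i x_{i,w}\le 1\qquad\text{for each woman } w,\tag{1}$$

$$\sum_j x_{m,j}\le 1\qquad\text{for each man } m,\tag{2}$$

$$y_{m,w}+\sum_{i\succeq_w m}x_{i,w}\ge 1\qquad\text{for each }(m,w)\in A.\tag{3}$$

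Since the men's lists are strict, (3) is the same as the stability constraint of [6].

If $M$ is stable, every $(m,w)\in A$ satisfies $M(m)\succ_m w$ or $M(w)\succeq_w m$, so the incidence vector of $M$ is feasible. Hence an optimal solution $x$ satisfies
$$|M_{opt}|\le\sum_{(m,w)\in A}x_{m,w}.\tag{4}$$

## 3 Approximation Algorithm

GSA-LP first computes an optimal solution $x$ of $LP(I)$. This fixes for each man a sequence of proposals with priorities, which we call his *schedule*. Let the list of $m$ be $w_1\succ_m\dots\succ_m w_\ell$, and put
$$F_0=0,\qquad F_k=x_{m,w_1}+\dots+x_{m,w_k}.$$
Thus $y_{m,w_k}=F_{k-1}$ and $F_0\le F_1\le\dots\le F_\ell\le 1$. The schedule has three rounds.

- Round 1 consists of *stages* $k=1,\dots,\ell$. In stage $k$, he proposes first to $w_k$ and then to $w_1,\dots,w_k$, always with priority $F_k$.
- In Round 2, he proposes to $w_1,\dots,w_\ell$ with priority 2.
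- In Round 3, he proposes to $w_1,\dots,w_\ell$ with priority 3.

A man advances through his schedule only while he is single.

---

**Algorithm 1** GSA-LP [6]

**Input:** An instance $I$ in which the men's lists have no ties
**Output:** A matching $M$

1. Compute an optimal solution $x$ of $LP(I)$, and set $M:=\emptyset$.
2. While some single man has not finished his schedule:
   - Choose any such man $m$. He makes his next proposal, say to $w$.
   - She accepts if she is single, or if $m\succ_w M(w)$, or if $m=_w M(w)$ and the new proposal has a strictly higher priority than the one she holds.
   - If she accepts, her previous partner (if any) becomes single, $(m,w)$ enters $M$, and she holds the new proposal.
3. Return $M$.

---

This is Algorithm 1 of [6] with its list pointer unrolled. Lines 15–18 there make the first proposal of a stage and reset the pointer, Lines 20–21 make the repeated proposals, and Lines 7–12 change the round. The priority is the value called $f(m)$ there, which does not change while $m$ is matched. Each schedule has $O(n^2)$ entries, so the running time is polynomial.

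Fix any execution, and let $M$ be its output. If $m$ ever proposed to $w$, let $\pi_{m,w}$ be the highest priority with which he did so. The schedule shows that $\pi_{m,w}\ge y_{m,w}$. If $(m,w)\in M$, then $w$ holds the last proposal that $m$ made. Its priority is $\pi_{m,w}$, because priorities never decrease along a schedule.

**Proposition 1** *Suppose that a man $i$ proposed to $w$. Then $w$ has a partner $m$ in $M$, and either $m\succ_w i$, or $m=_w i$ and $\pi_{m,w}\ge\pi_{i,w}$.*

*Proof* From her first proposal on, $w$ holds a best proposal among those she has received, where proposals are compared first by her preference and then by priority. $\square$

It follows that $M$ is stable. Indeed, let $(m,w)\in A\setminus M$. If $m$ proposed to $w$, then $M(w)\succeq_w m$. If not, he did not finish his schedule, so he is matched. He approaches new women in the order of his list, so $M(m)\succ_m w$.

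## 4 Analysis of the Approximation Ratio

### 4.1 Overview of the Analysis

For each $(m,w)\in A$, we charge a fraction $s_{m,w}$ of $x_{m,w}$ to $m$ and the rest to $w$, where

$$
s_{m,w}=\begin{cases}
\frac35\max\{0,\;1+y_{m,w}-\pi_{m,w}\} & \text{if } m \text{ proposed to } w,\\[3pt]
1 & \text{otherwise.}
\end{cases}\tag{5}
$$

The total charges of a man $m$ and a woman $w$ are
$$c(m)=\sum_j s_{m,j}\,x_{m,j}\qquad\text{and}\qquad c(w)=\sum_i(1-s_{i,w})\,x_{i,w}.$$
The charges of all persons add up to the value of $x$.

**Lemma 1** *Every person who is single in $M$ has charge zero.*

*Proof* A single woman $w$ received no proposal, so $s_{i,w}=1$ for all $i$ on her list. A single man $m$ finished his schedule, so $\pi_{m,j}=3$ and $s_{m,j}=0$ for all $j$ on his list. $\square$

Now fix a couple $(m,w)\in M$, and put $f=\min\{1,\pi_{m,w}\}$. We prove the following two bounds in Sec. 4.2 and Sec. 4.3. The first increases with $f$ and the second decreases.

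**Lemma 2** $\;c(w)\le\frac25+\frac35f$.

**Lemma 3** $\;c(m)\le1-\frac25f-\frac15f^2$.

Since $f(1-f)\le\frac14$, adding them gives
$$c(m)+c(w)\le\frac75+\frac{f(1-f)}5\le\frac{29}{20}.$$
By (4) and Lemma 1,
$$|M_{opt}|\le\sum_{(m,w)\in A}x_{m,w}=\sum_{(m,w)\in M}\bigl(c(m)+c(w)\bigr)\le\frac{29}{20}|M|.$$
This proves the main theorem.

**Theorem 1** *For MAX SMTI with ties only in the women's lists, GSA-LP has approximation ratio at most $29/20$, and in particular at most $25/17$. This holds for every choice of the optimal LP solution and of the order in which the men propose.*

### 4.2 Proof of Lemma 2

Constraint (1) gives $c(w)\le1$, which settles the case $f=1$. So assume that $f=\pi_{m,w}<1$. Let
$$H=\{i: i\succeq_w m\}\qquad\text{and}\qquad q=1-\sum_{i\in H}x_{i,w}\ge0.$$
If $i\in H$, then every man whom $w$ ranks at least as high as $i$ is also in $H$. Constraint (3) for $(i,w)$ therefore gives $y_{i,w}\ge q$. In particular, $q\le y_{m,w}\le f$.

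If $i\in H$ proposed to $w$, then $\pi_{i,w}\le f$ by Proposition 1, and so
$$s_{i,w}\ge\tfrac35(1+q-f).$$
If $i\in H$ did not propose to $w$, the same inequality holds because $s_{i,w}=1$ and $q\le f$. Using (1) again,
$$c(w)\le1-\sum_{i\in H}s_{i,w}\,x_{i,w}\le1-\tfrac35(1-q)(1+q-f).$$
The lemma follows, since $(1-q)(1+q-f)=1-f+q(f-q)\ge1-f$. $\square$

### 4.3 Proof of Lemma 3

We use the notation of Sec. 3 for the list of $m$, and write $x_j=x_{m,w_j}$ and $s_j=s_{m,w_j}$.

Suppose that $m$ completed the first $t$ stages, where $0\le t\le\ell$. For each $j\le t$ we then have $\pi_{m,w_j}\ge F_t$. As $F_t\le1$, this gives $s_j\le\frac35(1+F_{j-1}-F_t)$. Moreover, $x_jF_{j-1}\le\frac12(F_j^2-F_{j-1}^2)$, and these bounds telescope. Hence
$$\sum_{j\le t}s_jx_j\le\tfrac35\left(F_t+\tfrac12F_t^2-F_t^2\right)=\tfrac35\left(F_t-\tfrac12F_t^2\right).\tag{6}$$

If his last proposal was in Round 2 or 3, then $f=1$, and (6) with $t=\ell$ gives $c(m)\le\frac3{10}<\frac25$, as required.

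Otherwise his last proposal was in some stage $k$. Put $g=F_{k-1}$ and $d=x_k$, so that $f=F_k=g+d$. His list splits into three parts.

- The women before $w_k$ contribute at most $\frac35(g-\frac12g^2)$ to $c(m)$, by (6) with $t=k-1$.
- He opened stage $k$ by proposing to $w_k$, so $\pi_{m,w_k}=g+d$, while $y_{m,w_k}=g$. She contributes $\frac35(1-d)d$.
- The women after $w_k$ contribute at most $1-f$, by (2).

Therefore
$$c(m)\le1-\tfrac25f-\tfrac35\left(\tfrac12g^2+d^2\right).$$
The lemma follows, since $\frac12g^2+d^2=\frac13(g+d)^2+\frac16(g-2d)^2\ge\frac13f^2$. $\square$

## 5 Concluding Remarks

We have shown that GSA-LP has ratio at most 29/20 for one-sided ties by bounding the charge of each couple separately. The optimality of $x$ was used only in (4). Thus the proposal process turns any feasible solution of $LP(I)$ into a stable matching whose size is at least 20/29 of its value.

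We do not claim that 29/20 is tight. An analysis that compares $|M|$ only with the LP value cannot go below $1+1/e$, because of the integrality gap examples in [6, Sec. 5.1]. We leave open whether GSA-LP attains this ratio without the small steps of [8, 9].
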